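# A Harmonic Law for the Area, Delay and Accuracy of Coded In-memory Dot Products at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much accuracy coding can extract from a noisy in-memory computing (IMC) core at high SNR. A weight vector of dimension $N\ge2$ is encoded into $L$ columns of $N$ cells, and one dot product is estimated from $M$ analog reads. The operands are independent and uniform, and each read has additive Gaussian noise of standard deviation $\varepsilon$. The encoder and decoder are arbitrary, and the reads may be adaptive. For every integer ratio $M/L\in\{1,\dots,N\}$, the largest number of accurate output bits is

$$B\sim\frac{\log_2(1/\varepsilon)}{(1-1/N)/L+1/M},$$

where $L\to\infty$ along a suitable sequence and then $\varepsilon\to0$. The optimal codes store the conjugates of algebraic integers. At $M=L$ they deliver more than twice as many bits per read as residue number systems. The converse holds at every noise level, and it extends to nonlinear arrays with finite cell and ADC precision.

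## I. Introduction

An IMC evaluates a dot product (DP) on a bit-line, so every result it produces is noisy. Gonugondla, Sakr, Dbouk and Shanbhag [1] modeled this noise for the main IMC architectures. They found that the total SNR, $\mathrm{SNR_T}$, is capped by the SNR of the analog core, $\mathrm{SNR_a}$, and they pointed to algorithmic SNR boosting as a way forward.

The architectures in [1] already spend several columns and several reads on one DP. QR-Arch stores $B_w$ bit planes and reads each once, while QS-Arch reads each plane $B_x$ times. These are particular codes, and a limit for them need not be a limit for the hardware. This leads to the question: *with $L$ columns (area) and $M$ reads (delay) of a given analog core, how accurate can a DP be under the best possible code?*

Subsequent work has optimized the ADC [2] and the base used to slice weights [3], [4]. Slices are recombined linearly there, so the analog noise power falls at best in proportion to their number. Analog error-correcting codes [5] locate large outliers but leave small errors in place. Residue number systems (RNS) [6] do make the number of accurate bits grow in proportion to $M$ at high SNR. However, each read then contributes only a quarter of its own resolution (Section III-C). Trade-offs between storage and read-out have also been studied for linear functions over finite fields [7] and for noiseless access to stored symbols [8], [9]. We are not aware of earlier matching bounds for noisy analog reads.

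This paper answers the question for a single DP with uniform operands, in the limit of many columns and high SNR, when $M/L$ is an integer between $1$ and $N$. It provides: 1) a converse for all encoders, decoders and adaptive read schedules; 2) a simple row-by-row code that doubles the RNS rate; and 3) a refined code that meets the converse for every $N\ge2$.

Several ingredients come from earlier work. The codes are real-valued relatives of multiplication by evaluation and interpolation [10]. Algebraic integers have been used for quantization in digital arithmetic [11], [12], and their embeddings for communication [13] and compute-and-forward [14]. The refined code uses the approximation of a line by rational subspaces, studied by Schmidt [15]. The converse combines the entropy inequalities behind multilevel diversity coding [16] and ramp secret sharing [17] with an entropy form of the dimension profiles of Falconer and Howroyd [18].

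Section II sets up the model and Section III states the limits. Section IV constructs the codes, Section V proves the converse, and Section VI concludes. Three lemmas are derived in the appendices.

## II. Notation and Preliminaries

### A. General Notation

Logarithms are to base 2, $|\cdot|$ is the Euclidean norm, and $[L]=\{1,\dots,L\}$. All maps are measurable. Throughout, $N\ge2$ and

$$\rho=1-1/N .$$

### B. The Coded Dot-Product Computation

The activations $\mathbf x$ and weights $\mathbf w$ are independent and uniform on $[-1,1]^N$. The target is $y_{\rm o}=\mathbf w^{\mathsf T}\mathbf x$.

An *$(L,M)$ code* stores columns $\mathbf c_1(\mathbf w),\dots,\mathbf c_L(\mathbf w)\in[-1,1]^N$. For $m=1,\dots,M$, it chooses an address $k_m\in[L]$ and an input $\mathbf a_m\in[-1,1]^N$ as functions of $\mathbf x$ and the earlier reads $y_{<m}$. It then observes

$$y_m=\mathbf a_m^{\mathsf T}\mathbf c_{k_m}(\mathbf w)+\eta_m,\tag{1}$$

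where the $\eta_m$ are i.i.d. $\mathcal N(0,\varepsilon^2)$. The output $\hat y$ is any function of $\mathbf x$ and $\mathbf y=(y_1,\dots,y_M)$. Digital processing is not charged. Randomization does not help, since a seed can be fixed at its best value.

As $y_{\rm o}$ has variance $N/9$, the metrics of [1] become

$$\mathrm{SNR_a}=\frac{N}{9\varepsilon^2},\qquad \mathrm{SNR_T}=\frac{N}{9\,\mathbb E(\hat y-y_{\rm o})^2},$$

where $\mathrm{SNR_a}$ refers to one uncoded read.

Fix a positive integer $r$ and let $M=rL$. A rate $R$ is *achievable* if there are $(L,M)$ codes, for an infinite sequence of values of $L$, with

$$\Pr\{|\hat y-y_{\rm o}|>2^{-RM}\}\to0 .$$

The *compute capacity* $C_r$ is the supremum of the achievable rates, in accurate bits per read. Repetition shows that $C_r\ge0$.

### C. Algebraic Integers

Let $\mathbb F$ be a totally real number field of degree $L\ge2$. Denote its embeddings by $\sigma_1,\dots,\sigma_L:\mathbb F\to\mathbb R$, its ring of integers by $\mathcal O$, and its discriminant by $\Delta^L$. We use these standard facts.

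- The vectors $(\sigma_k\alpha)_k$, $\alpha\in\mathcal O$, form a lattice of covolume $\Delta^{L/2}$.
- Every nonzero $\alpha\in\mathcal O$ has $\prod_k|\sigma_k\alpha|\ge1$.
- The dual lattice is the image of the inverse different, so its nonzero vectors $v$ have $\prod_k|v_k|\ge\Delta^{-L}$.

Martinet [19] proved that there are totally real fields of unbounded degree with $\Delta<1059$.

**Lemma 1** (Appendix A).

(i) *If $b_k>0$ and $\prod_k b_k\ge(2\Delta)^L$, then for every $z\in\mathbb R^L$ some $\alpha\in\mathcal O$ has $|\sigma_k\alpha-z_k|<b_k$ for all $k$.*

(ii) *For $a\ge1$, the number of $\alpha\in\mathcal O$ with $\max_k|\sigma_k\alpha|\le a$ lies between $(a/\sqrt\Delta)^L$ and $(3a)^L$.*

## III. Accuracy Limits of Coded IMCs

### A. The Compute Capacity

**Theorem 1.** *Consider the model (1) with $N\ge2$, $\varepsilon>0$ and an integer $r\ge1$.*

(a) *The compute capacity satisfies*

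$$C_r\le\frac{\log(1+N/\varepsilon)}{1+\rho r}+\frac12 .\tag{2}$$

(b) *Non-adaptive codes that encode each row separately give*

$$C_r\ge\frac{\log(1/\varepsilon)-25}{1+r}.\tag{3}$$

(c) *If $r\le N$, non-adaptive codes give*

$$C_r\ge\frac{\log(1/\varepsilon)}{1+\rho r}-c_N,\tag{4}$$

*where $c_N$ depends only on $N$. Hence, for $1\le r\le N$,*

$$\lim_{\varepsilon\to0}\frac{C_r}{\log(1/\varepsilon)}=\frac{N}{N+(N-1)r}.\tag{5}$$

With $B=MC_r$, equation (5) takes the following form.

> **Harmonic Law.** *For integer $M/L\le N$, in the limit of many columns and then high SNR, the best accuracy $B$ satisfies*
> $$B\left(\frac{1-1/N}{L}+\frac1M\right)\sim\log\frac1\varepsilon .$$

Simple counting of stored bits and read bits gives only the bound $\min(L,M)\log(1/\varepsilon)$ on $B$, to leading order. The law shows that the two bottlenecks add, like resistances in series.

### B. A Limit for Arbitrary Compute Models

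The converse does not need the reads to be linear. Suppose $y_m$ is produced by any channel from $\mathbf w$. The channel and the address $k_m$ may depend on $(\mathbf x,y_{<m})$. Say that the array has *parameters* $(\beta_{\rm c},\beta_{\rm y},\beta_0)$ if there are labels $Z_1(\mathbf w),\dots,Z_L(\mathbf w)$ such that:

1. each $Z_k$ takes at most $2^{N\beta_{\rm c}}$ values;
2. for every $(\mathbf x,y_{<m})$, the channel $\mathbf w\to y_m$ has Shannon capacity at most $\beta_{\rm y}$;
3. the restriction of this channel to any level set of $Z_{k_m}$ has capacity at most $\beta_0$.

**Theorem 2.** *Let $N\ge2$ and $M=rL$, with independent uniform operands. For arrays with fixed parameters $\beta_{\rm c},\beta_{\rm y}>0$ and $\beta_0\ge0$, every achievable rate satisfies*

$$R\le\left(\frac{\rho r}{\beta_{\rm c}}+\frac1{\beta_{\rm y}}\right)^{-1}+\beta_0 .\tag{6}$$

*Proof of Theorem 1(a).* Split $[-1,1]$ into $\lceil N/\varepsilon\rceil$ equal intervals, and let $Z_k$ list the intervals containing the entries of $\mathbf c_k$. The mean of a read lies in $[-N,N]$. Given $Z_{k_m}$, it lies within $\varepsilon$ of a known value. The Gaussian capacity formula therefore permits $\beta_{\rm c}=\beta_{\rm y}=\log(1+N/\varepsilon)$ and $\beta_0=1/2$. Now (6) gives (2). ∎

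Theorem 2 also covers cells holding $B_{\rm cell}$ bits, read one column at a time through a $B_{\rm ADC}$-bit converter. In that case $\beta_0=0$, and $B=RM$ obeys

$$B\left(\frac{1-1/N}{L\,B_{\rm cell}}+\frac1{M\,B_{\rm ADC}}\right)\le1 .\tag{7}$$

This bound allows charge summing, current summing, charge redistribution, headroom clipping and analog modulo circuits. It also allows static mismatch that is independent of the operands, since the mismatch can be fixed at its most favorable value.

### C. Consequences for SNR and Energy

*Total SNR.* If $\mathbb E(\hat y-y_{\rm o})^2\le4^{-R'M}$ along a sequence of codes, then Markov's inequality makes every $R<R'$ achievable. Thus $\limsup_L\mathrm{SNR_{T(dB)}}/M$ is at most $20\log_{10}2$ times the right side of (2). In the other direction, for every fixed $N$, $L\ge2$ and $M=rL$, the code of Section IV-B attains

$$\liminf_{\varepsilon\to0}\frac{\mathrm{SNR_{T(dB)}}}{\mathrm{SNR_{a(dB)}}}\ge\frac{LM}{L+M}.\tag{8}$$

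*Comparison with RNS.* Residues modulo $q$, scaled into $[-1,1]$, produce DP values with spacing of order $q^{-2}$. Resolving them requires $q^2=O(1/\varepsilon)$, and the product of the $M$ moduli must be at least of order $4^B$. RNS therefore yields about $\frac14\log(1/\varepsilon)$ bits per read, with $L=M$. By (5), the optimal coefficient is $N/(2N-1)>\frac12$.

*Energy.* Suppose the energy of a read is proportional to $\mathrm{SNR_a}$, as [1] observes for QR-Arch. Fix $r\le N$ and $B/M=R\ge1$. Solving (2) and (4) for $\varepsilon$ shows that the least read energy supporting rate $R$ is proportional to

$$M\cdot4^{\,B(\rho/L+1/M)},$$

up to factors that depend only on $N$.

## IV. Conjugate Codes

Each $\sigma_k$ preserves sums and products. If column $k$ works with the $k$-th conjugates of the operands, then the $L$ columns output the conjugates of a single algebraic integer. This output is a lattice point, so the noise can be removed from it exactly.

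### A. Quantization and Decoding

For $0<\delta\le1$, define $G(\delta)$ by $\delta\,G(\delta)^{L-1}=(2\Delta)^L$. Given $z\in[-1,1]$, apply Lemma 1(i) with center $((1-\delta)z,0,\dots,0)$ and half-widths $(\delta,G(\delta),\dots,G(\delta))$. This yields $\alpha=Q_\delta(z)\in\mathcal O$ with

$$|\sigma_1\alpha|\le1,\qquad|\sigma_1\alpha-z|\le2\delta,\qquad|\sigma_k\alpha|\le G(\delta)\quad(k\ge2).\tag{9}$$

Both codes below quantize the weights entrywise as $\boldsymbol\omega=Q_{\delta_w}(\mathbf w)\in\mathcal O^N$. They store

$$\mathbf c_1=\sigma_1\boldsymbol\omega,\qquad\mathbf c_k=\sigma_k\boldsymbol\omega/G(\delta_w)\quad(k\ge2).$$

**Lemma 2.** *Let $y_k=\sigma_k\gamma/G_k+\eta_k$ for $k\in[L]$, where $\gamma\in\mathcal O$, $G_k>0$ and $\prod_kG_k=(2\tau\varepsilon)^{-L}$ with $\tau\ge1$. Nearest-point decoding recovers $\gamma$ except with probability at most $(\tau^2e^{1-\tau^2})^{L/2}$. For $\tau=2$ this is less than $2^{-L}$.*

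*Proof.* For two distinct noiseless vectors, the absolute coordinate differences have product at least $(2\tau\varepsilon)^L$. By the AM–GM inequality, the vectors are at distance at least $2\tau\varepsilon\sqrt L$. An error thus requires $\sum_k\eta_k^2\ge\tau^2\varepsilon^2L$. The Chernoff bound for a $\chi^2$ variable gives the claim. ∎

### B. The Row-wise Code

*Proof of Theorem 1(b).* Let $\theta=8\Delta^2\tau\varepsilon$ and assume $\theta<1$. Set $\delta_x=\theta^{L/(r+1)}$ and $\delta_w=\delta_x^r$. Starting from $\mathbf z_1=\mathbf x$, define

$$\boldsymbol\alpha_i=Q_{\delta_x}(\mathbf z_i),\qquad\mathbf z_{i+1}=\frac{\mathbf z_i-\sigma_1\boldsymbol\alpha_i}{2\delta_x}\in[-1,1]^N,\qquad i=1,\dots,r .$$

Then $\mathbf x'=\sum_i(2\delta_x)^{i-1}\sigma_1\boldsymbol\alpha_i$ is within $(2\delta_x)^r$ of $\mathbf x$ in every entry.

For each $i$, read column 1 with input $\sigma_1\boldsymbol\alpha_i$, and each column $k\ge2$ with input $\sigma_k\boldsymbol\alpha_i/G(\delta_x)$. These reads have the form in Lemma 2, with $\gamma_i=\boldsymbol\alpha_i^{\mathsf T}\boldsymbol\omega$ and

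$$\prod_kG_k=\frac{(2\Delta)^{2L}}{\delta_x\delta_w}=(2\tau\varepsilon)^{-L}.$$

If all the $\gamma_i$ are decoded correctly, the output $\hat y=\sum_i(2\delta_x)^{i-1}\sigma_1\gamma_i$ equals $\mathbf x'^{\mathsf T}\sigma_1\boldsymbol\omega$. By (9),

$$|\hat y-y_{\rm o}|\le N(2+2^r)\,\theta^{M/(r+1)} .\tag{10}$$

This holds for every operand pair, except with probability at most $r(\tau^2e^{1-\tau^2})^{L/2}$ over the noise.

Take $\tau=2$ and Martinet's fields, for which $\log(16\Delta^2)<25$. Then (10) gives (3). If $\theta\ge1$, (3) is trivial. ∎

To obtain (8), take any totally real field of degree $L$, clip $\hat y$ to $[-N,N]$, and let $\tau^2=8\ln(1/\varepsilon)$. Since $\tau^2e^{1-\tau^2}\le2e^{-\tau^2/2}$, decoding errors contribute $O(\varepsilon^{2L})$ to the mean squared error. This is dominated by the square of (10), in which $M/(r+1)=LM/(L+M)$.

### C. The Subspace Code

The row-wise code combines the vectors $\sigma_1\boldsymbol\alpha_i$ with fixed coefficients. A decoder that knows $\mathbf x$ can use any real coefficients. It is therefore enough for $\mathbf x$ to lie near the span of these vectors. For $\boldsymbol\alpha\in\mathcal O^N$, write $\|\boldsymbol\alpha\|=\max_k|\sigma_k\boldsymbol\alpha|$.

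**Lemma 3** (Appendix A). *There is a constant $c=c(N)\ge1$ with the following property. Fix $1\le r\le N$ and $\kappa>0$, and let $L\to\infty$ through fields with $\Delta<1059$. With probability tending to one over $\mathbf x$, there exist $\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_r\in\mathcal O^N$ with*

$$\|\boldsymbol\alpha_i\|\le c\,2^{\kappa(N-r)/(Nr)},\qquad\operatorname{dist}\big(\mathbf x,\operatorname{span}_{\mathbb R}\{\sigma_1\boldsymbol\alpha_i\}\big)\le c^L2^{-\kappa L}.$$

*Proof of Theorem 1(c).* Let

$$\kappa=\frac{r\log(1/\varepsilon)}{1+\rho r},\qquad c_N=\log(8\cdot1059\,c).$$

We may assume $\kappa>c_N$, since (4) is otherwise trivial. Put $G_x=c\,2^{\kappa(N-r)/(Nr)}$. The choice of $\kappa$ gives $\varepsilon G_x=c\,2^{-\kappa}$. Set

$$\delta_w=(8\Delta\varepsilon G_x)^L\le2^{-(\kappa-c_N)L}.$$

For each $\boldsymbol\alpha_i$ from Lemma 3, read every column $k$ with input $\sigma_k\boldsymbol\alpha_i/G_x$. The scale factors have product $G_x^L(2\Delta)^L/\delta_w=(4\varepsilon)^{-L}$. By Lemma 2, all the $\gamma_i=\boldsymbol\alpha_i^{\mathsf T}\boldsymbol\omega$ are recovered with probability at least $1-r2^{-L}$.

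Let $\mathbf x'=\sum_i\xi_i\sigma_1\boldsymbol\alpha_i$ be the orthogonal projection of $\mathbf x$ onto the span. The decoder outputs $\sum_i\xi_i\sigma_1\gamma_i=\mathbf x'^{\mathsf T}\sigma_1\boldsymbol\omega$. Its error is at most

$$2N\delta_w+\sqrt N\,c^L2^{-\kappa L}\le3N\,2^{-(\kappa-c_N)L}.$$

Thus $C_r\ge(\kappa-c_N)/r$, which implies (4). ∎

## V. The Converse

This section proves Theorem 2. The idea is to reveal a random fraction $p$ of the columns and examine a block of $\ell$ binary digits. If the revealed columns nearly determine these digits of $\mathbf w$, the whole array must devote about $\rho\ell/p$ bits per row to them. If they do not, the corresponding digits of $y_{\rm o}$ stay hidden and must come from the other columns. This costs about $\ell/(1-p)$ read bits. At the threshold value of $p$, both costs are incurred.

### A. Thresholds for the Digits

Fix an achievable rate $R>0$ and its sequence of codes, and let $B=\lfloor RM\rfloor$. Fix an integer $J\ge2$ and put $p_i=i/J$. Asymptotic notation refers to $L\to\infty$, with constants that may depend on $N,r,R,J$ and the array parameters.

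Let $W=(\mathbf w+\mathbf 1)/2$, which is uniform on $[0,1)^N$, and regard the $Z_k$ as functions of $W$. Let $S=\mathbf x^{\mathsf T}W$, so that $y_{\rm o}=2S-\sum_jx_j$. For $0\le t\le B$, define the truncations

$$W^t=\lfloor2^tW\rfloor,\qquad S^t=\lfloor2^tS\rfloor .$$

For $K\subseteq[L]$, write $Z_K=(Z_k)_{k\in K}$. Let $K_p$ contain each column independently with probability $p$, independently of everything else. We write $\mathbb E_K$ for the average over this random set.

For almost every point $w\in[0,1)^N$, define

$$h_t(K,w)=-\log\Pr\{W^t=w^t\mid Z_K=Z_K(w)\},\qquad g_t=\min_{0\le s\le t}(h_s+t-s).$$

Then $h_0=0$, $h_t$ is nondecreasing in $t$, and

$$g_{t-1}\le g_t=\min(g_{t-1}+1,\;h_t).\tag{11}$$

Say that $K$ *resolves $w$ at $t$* if $g_t=h_t$. Equivalently, $h_t-h_s\le t-s$ for all $s\le t$.

For $0\le i<J$, let $t_i(w)$ be the largest $t\le B$ such that

$$\Pr\{K_{p_j}\text{ resolves }w\text{ at }t\}\ge L^{-1/2}\quad\text{for some }j\le i .\tag{12}$$

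Set $t_J=B$. Since $h_t(\emptyset,w)=Nt$ and $N\ge2$, we have $0=t_0\le t_1\le\dots\le t_J$.

Partition the points $w$ into at most $(B+1)^J$ classes according to $(t_i(w))_i$. The classes whose conditional failure probability exceeds twice the overall one have total volume at most $1/2$. So some class $\Omega$ has failure probability $o(1)$ and volume at least $\frac12(B+1)^{-J}$.

From now on, all entropies and expectations take $W$ uniform on $\Omega$. The functions $h_t$ and $g_t$ keep their original definitions. The $t_i$ are now constants, and the block lengths $\ell_i=t_i-t_{i-1}$ sum to $B$.

**Lemma 4** (Appendix B). *Uniformly in $K\subseteq[L]$ and $t\le B$,*

$$H(S^t\mid\mathbf x,Z_K)=\mathbb E\,g_t(K,W)+O(\log L).$$

We also use a telescoping inequality. If $f(p,t)\in[0,A]$ is nonincreasing in both arguments and $q_1\le q_2\le\cdots$, then

$$\sum_i\big[f(q_i,t_{i-1})-f(q_i,t_i)\big]\le A,\tag{13}$$

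because $f(q_{i+1},t_i)\le f(q_i,t_i)$. Every term of the sum is nonnegative.

### B. The Storage Cost

**Lemma 5.** *There are $s_i\ge0$ with $\sum_is_i\le L\beta_{\rm c}$ such that*

$$\rho\,\ell_i\le p_is_i+o(L),\qquad1\le i<J .$$

*Proof.* We first show that

$$\mathbb E_KH(W^{t_i}\mid W^{t_{i-1}},Z_{K_{p_i}})\le\ell_i+o(L).\tag{14}$$

This is trivial if $\ell_i=0$. Otherwise (12) holds at $t=t_i$ with $j=i$, for every $w\in\Omega$.

Let $d(K,w)$ be the Hamming distance from $K$ to a nearest set $K'$ that resolves $w$ at $t_i$. Changing one element of $K$ changes $d$ by at most one. By the Efron–Stein inequality, $d(K_{p_i},w)$ has variance at most $L/4$. It vanishes with probability at least $L^{-1/2}$, so its mean is at most $L^{3/4}/2$.

Given $(W^{t_{i-1}},Z_K)$, describe $W^{t_i}$ in two steps.

1. List the symmetric difference of $K$ and $K'$, together with the labels $Z_{K'\setminus K}$. This takes $O((d+1)\log L)$ bits and determines $Z_{K'}$.
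2. Give the index of $W^{t_i}$ among the values whose probability given $(W^{t_{i-1}},Z_{K'})$, under the original uniform law, is at least $2^{-\ell_i}$. It is such a value because $h_{t_i}-h_{t_{i-1}}\le\ell_i$ for $K'$. This takes $\ell_i$ bits.

The expected description length bounds the entropy, which proves (14).

The volume bound on $\Omega$ gives $H(W^{t_i})\ge Nt_i-O(\log L)$, while $H(W^{t_{i-1}})\le Nt_{i-1}$. Together with (14),

$$\mathbb E_KI(W^{t_i};Z_{K_{p_i}}\mid W^{t_{i-1}})\ge(N-1)\ell_i-o(L).\tag{15}$$

Now define

$$F(p,t)=\frac1N\sum_{k=1}^L\mathbb E_KH(Z_k\mid Z_{K_p\cap[k-1]},W^t).$$

This lies in $[0,L\beta_{\rm c}]$ and is nonincreasing in $p$ and $t$. The event $k\in K_p$ is independent of $K_p\cap[k-1]$, so the chain rule gives $\mathbb E_KH(Z_{K_p}\mid W^t)=NpF(p,t)$. Hence the left side of (15) equals $Np_is_i$, where

$$s_i=F(p_i,t_{i-1})-F(p_i,t_i).$$

Inequality (13) bounds $\sum_is_i$. ∎

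### C. The Read Cost

**Lemma 6.** *There are $v_i,u_i\ge0$ with $\sum_iv_i\le M\beta_{\rm y}$ and $\sum_iu_i\le M\beta_0$ such that*

$$\ell_i\le(1-p_{i-1})v_i+u_i+o(L),\qquad1\le i\le J .$$

*Proof.* Let $K=K_{p_{i-1}}$. For $w\in\Omega$ and $t_{i-1}<t\le B$, the set $K$ resolves $w$ at $t$ with probability less than $L^{-1/2}$. When it does not, (11) gives $g_t=g_{t-1}+1$. Lemma 4 therefore yields

$$\mathbb E_KH(S^{t_i}\mid S^{t_{i-1}},\mathbf x,Z_K)\ge(1-L^{-1/2})\ell_i-O(\log L).$$

A successful output confines $S^B$ to two values. By Fano's inequality, $H(S^B\mid\mathbf x,\mathbf y)=o(L)$. Hence

$$\mathbb E_KI(S^{t_i};\mathbf y\mid S^{t_{i-1}},\mathbf x,Z_K)\ge\ell_i-o(L).\tag{16}$$

We split the information in each read according to whether its column is revealed. Define

$$V(p,t)=\sum_{m=1}^M\mathbb E_KI\big(W;y_m\mid y_{<m},\mathbf x,S^t,Z_{K_p\setminus\{k_m\}}\big),$$

$$U(p,t)=\sum_{m=1}^M\mathbb E_KI\big(W;y_m\mid y_{<m},\mathbf x,S^t,Z_{K_p\cup\{k_m\}}\big).$$

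Conditions 2 and 3 of Section III-B give $V\le M\beta_{\rm y}$ and $U\le M\beta_0$. Increasing $p$ or $t$ adds functions of $(W,\mathbf x)$ to the conditioning. By the chain rule, this cannot increase the information about $W$. So $V$ and $U$ are nonincreasing in both arguments.

The address $k_m$ is determined by $(\mathbf x,y_{<m})$. For each of its values $k$, the event $k\in K_p$ has probability $p$ and is independent of $K_p\setminus\{k\}$. The chain rule over $m$ thus gives, also for adaptive reads,

$$\mathbb E_KI(W;\mathbf y\mid\mathbf x,S^t,Z_{K_p})=(1-p)V(p,t)+pU(p,t).\tag{17}$$

The left side of (16) is the decrease of (17) from $t=t_{i-1}$ to $t=t_i$, at $p=p_{i-1}$. Let $v_i$ and $u_i$ be the corresponding decreases of $V$ and $U$. The stated inequality follows, and (13) bounds the two sums. ∎

### D. Combining the Costs

*Proof of Theorem 2.* Let $\Phi(s,v)=(\rho/s+1/v)^{-1}$, with $\Phi=0$ if $sv=0$. This function is nondecreasing, concave and homogeneous of degree one, hence superadditive.

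Let $e=o(L)$ be twice the largest absolute error term in Lemmas 5 and 6, and set $\ell_i'=\ell_i-u_i-e$. Since $\rho\ge1/2$, for $i<J$ we have

$$\rho\ell_i'\le p_is_i,\qquad\ell_i'\le(1-p_{i-1})v_i .$$

If $\ell_i'>0$, divide these by $s_i$ and $v_i$ respectively and add them. As $p_i+1-p_{i-1}=1+1/J$, we get

$$\ell_i'\le(1+1/J)\,\Phi(s_i,v_i),$$

which is also true if $\ell_i'\le0$. For the last block, Lemma 6 gives $\ell_J'\le M\beta_{\rm y}/J$. Summing over all blocks,

$$B\le\Big(1+\frac1J\Big)\Phi(L\beta_{\rm c},M\beta_{\rm y})+\frac{M\beta_{\rm y}}J+M\beta_0+o(L).$$

Divide by $M$, let $L\to\infty$, and then let $J\to\infty$. This gives (6). ∎

## VI. Conclusions and Summary

For a single DP under the model (1), with many columns, high SNR and integer $r=M/L\le N$, the results give these guidelines:

- Coding removes the cap $\mathrm{SNR_T}\le\mathrm{SNR_a}$. The number of accurate bits grows linearly in $M$ on a fixed analog core.
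- Reading each column $r$ times recovers a fraction $r/(1+\rho r)$ of the stored precision $L\log(1/\varepsilon)$. For large $N$, one pass recovers about a half and three passes about three quarters. Recovering all of it takes $N$ passes.
- Adaptive inputs and adaptive addressing do not improve the leading term.
- Encoding each row separately loses at most a fraction $1/N$ of the leading term.

These are asymptotic limits, and the codes are not yet practical designs. The additive constants in (3) and (4) exceed the resolution of present cores, and decoding requires a closest-vector search in dimension $L$. The exact trade-off remains open for small $L$, for non-integer $M/L$, and for codes that mix the weight vectors of different DPs.

## Appendix A: Lattice Estimates

**Derivation of Lemma 1.**

(i) Apply Poisson summation to $\prod_k(1-|\sigma_k\alpha-z_k|/b_k)_+$, summed over $\alpha\in\mathcal O$. The zero frequency dominates, and the sum is positive, provided that

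$$\sum_{v\ne0}\prod_k\Big(\frac{\sin\pi b_kv_k}{\pi b_kv_k}\Big)^2<1,\tag{18}$$

where $v$ runs over the dual lattice.

Put $u_k=b_kv_k/2$. Every nonzero $u$ has $\prod_k|u_k|\ge1$. Applied to differences, this shows that each half-open unit cube centered on $\mathbb Z^L$ contains at most one point $u$. Each factor in (18) is at most $|2\pi u_k|^{-1/2}\min(1,|2\pi u_k|^{-3/2})$. The left side of (18) is therefore at most

$$\Big[(2\pi)^{-1/2}\Big(1+2\sum_{n\ge1}\big(\pi(2n-1)\big)^{-3/2}\Big)\Big]^L<0.65^L .$$

(ii) Open unit cubes centered on the lattice points are disjoint, which gives the upper bound $(2a+1)^L$. By averaging, some translate of $[0,a]^L$ contains at least $a^L/\Delta^{L/2}$ lattice points. Subtracting one of them from all gives the lower bound. ∎

**Derivation of Lemma 3.** For $r=N$, use the unit vectors. Assume $r<N$ and put $\delta=2^{-\kappa L}$. Write $X\lesssim Y$ if $X\le c^LY$ for some $c$ depending only on $N$. For an $\mathbb F$-subspace $E\subseteq\mathbb F^N$, let $E_k$ be the real span of $\sigma_kE$.

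*Step 1: Short bases.* Let $\Gamma$ be an $\mathcal O$-module of rank $n$, embedded as a lattice of covolume $D$ in a normed space of dimension $nL$ whose unit ball has volume $\nu$. Minkowski's second theorem [20] bounds the product of its successive minima $\lambda_1\le\dots\le\lambda_{nL}$ by $2^{nL}D/\nu$.

Among any $(i-1)L+1$ rationally independent vectors, one lies outside a given $\mathbb F$-subspace of dimension $i-1$. So we can choose $\mathbb F$-independent $\gamma_1,\dots,\gamma_n\in\Gamma$, where $\gamma_i$ has norm at most $\lambda_{(i-1)L+1}$. They satisfy

$$\prod_i\operatorname{norm}(\gamma_i)^L\le2^{nL}D/\nu .\tag{19}$$

Say that $E$ has *type* $(a_1,\dots,a_n)$, where $1\le a_1\le\dots\le a_n$ are powers of two, if it has a basis in $\mathcal O^N$ whose $i$-th vector has $\|\cdot\|\le a_i$. For any basis $\boldsymbol\beta_1,\dots,\boldsymbol\beta_n\in\mathcal O^N$ of $E$, the module $\sum_i\mathcal O\boldsymbol\beta_i$ is a lattice in $\prod_kE_k$. Its covolume is $\Delta^{nL/2}\prod_k|\sigma_k\boldsymbol\beta_1\wedge\dots\wedge\sigma_k\boldsymbol\beta_n|$. By (19), $E$ has a type with

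$$\prod_ia_i^L\lesssim\prod_k|\sigma_k\boldsymbol\beta_1\wedge\dots\wedge\sigma_k\boldsymbol\beta_n| .\tag{20}$$

*Step 2: Counting subspaces.* By Lemma 1(ii), there are $\lesssim\prod_ia_i^{NL}$ tuples whose $i$-th vector has norm at most $2a_i$. Each subspace of type $(a_i)$ is spanned by $\gtrsim(a_n/a_1)^L$ of these tuples. This is trivial for $n=1$. For $n\ge2$, add $\gamma$ times the first basis vector to the last, for any $\gamma\in\mathcal O$ whose conjugates are at most $a_n/a_1$ in absolute value.

A fixed real $n$-dimensional subspace is within distance $\theta$ of $\mathbf x$ with probability $O_N(\theta^{N-n})$. A union bound gives

$$\Pr\{\text{some }E\text{ of type }(a_i)\text{ has }\operatorname{dist}(\mathbf x,E_1)\le\theta\}\lesssim\theta^{N-n}\Big(\frac{a_1}{a_n}\Big)^L\prod_ia_i^{NL}.\tag{21}$$

*Step 3: A candidate subspace.* Let $P$ be the orthogonal projection onto $\mathbf x^\perp$. Consider the norm

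$$\|\boldsymbol\beta\|_{\mathbf x}=\max\big(\|\boldsymbol\beta\|,\ |P\sigma_1\boldsymbol\beta|/\delta\big).$$

Its unit ball in $\mathbb R^{NL}$ has volume $\gtrsim\delta^{N-1}$. By (19), there are $\mathbb F$-independent $\boldsymbol\beta_1,\dots,\boldsymbol\beta_N\in\mathcal O^N$ whose norms $b_i=\|\boldsymbol\beta_i\|_{\mathbf x}$, sorted increasingly, satisfy $\prod_ib_i^L\lesssim\delta^{-(N-1)}$.

Let $E$ be the span of the first $r$ of them. Each $\sigma_1\boldsymbol\beta_i$ is within $\delta b_i$ of the line through $\mathbf x$. The wedge product at $k=1$ is therefore at most $(r+1)\delta^{r-1}\prod_{i\le r}b_i$. By (20), $E$ has a type with

$$\prod_{i\le r}a_i^L\lesssim\delta^{r-1}\delta^{-(N-1)r/N}=\delta^{-(N-r)/N}.\tag{22}$$

*Step 4: The candidate is close to $\mathbf x$.* Put $u=|\sigma_1\boldsymbol\beta_1|/b_1\in(0,1]$. The real line through $\sigma_1\boldsymbol\beta_1$ is within $\sqrt N\delta/u$ of $\mathbf x$. By (20), the line $\mathbb F\boldsymbol\beta_1$ has a type $a$ with

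$$a^L\lesssim ub_1^L\lesssim u\,\delta^{-(N-1)/N}.$$

Apply (21) with $n=1$ and the largest type allowed by this bound. For every $j\ge0$,

$$\Pr\{2^{-j-1}<u\le2^{-j}\}\lesssim(2^j\delta)^{N-1}\,2^{-jN}\delta^{-(N-1)}=2^{-j}.$$

Summing over large $j$ shows that $u\gtrsim1$ with probability $1-o(1)$. On this event, $\operatorname{dist}(\mathbf x,E_1)\lesssim\delta$.

*Step 5: The candidate has a balanced basis.* For a type satisfying (22) and $\theta\lesssim\delta$, the right side of (21) is at most $(c_1a_1/a_r)^L$ for some $c_1=c_1(N)$. The number of such types is bounded independently of $L$, because $\delta^{1/L}$ is fixed. With probability $1-o(1)$, the type in (22) therefore has $a_r\le2c_1a_1$. Then

$$a_r\le2c_1\Big(\prod_{i\le r}a_i\Big)^{1/r}\le c\,2^{\kappa(N-r)/(Nr)}.$$

A basis of $E$ of this type has both required properties. ∎

## Appendix B: Entropy of a Random Projection

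**Derivation of Lemma 4.**

*Upper bound.* Given $(\mathbf x,Z_K)$, describe $S^t$ in three steps.

1. Give an index $s$ attaining the minimum in $g_t$, using $O(\log L)$ bits.
2. Give $W^s$ with the Shannon code of its original conditional law, using at most $h_s+1$ bits.
3. Now $S$ is confined to an interval of length $N2^{-s}$. Give $S^t$ using $t-s+O(1)$ bits.

The expected length is at most $\mathbb E g_t+O(\log L)$.

*Lower bound.* Let $\mu$ be the original uniform law conditioned on the realized value of $Z_K$. Given $(\mathbf x,Z_K)$ and $W\in\Omega$, the realized value of $S^t$ has probability at most $A/\mu(\Omega)$, where

$$A=\mu\{w':|\mathbf x^{\mathsf T}(w'-W)|\le2^{-t}\}.$$

Hence

$$H(S^t\mid\mathbf x,Z_K)\ge\mathbb E\log\frac1A-\mathbb E\log\frac1{\mu(\Omega)}.\tag{23}$$

For a fixed vector $z$, conditioning on all but the coordinate of $\mathbf x$ where $|z_j|$ is largest gives

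$$\Pr\{|\mathbf x^{\mathsf T}z|\le2^{-t}\}\le\min(1,2^{-t}/\|z\|_\infty).$$

The dyadic cube of side $2^{-s}$ containing $W$ has $\mu$-measure $2^{-h_s}$. Write the total measure of this cube and its neighbors as $\nu_s2^{-h_s}$. Splitting according to the dyadic size of $\|w'-W\|_\infty$,

$$\mathbb E_{\mathbf x}A\le2\sum_{s=0}^t2^{s-t}\nu_s2^{-h_s}\le2^{1-g_t}\sum_{s=0}^t\nu_s .$$

Each cube belongs to at most $3^N$ such neighborhoods, so $\nu_s$ has mean at most $3^N$ under the original law. For $W$ uniform on $\Omega$, it follows that $\mathbb E\nu_s\le3^N/\operatorname{vol}\Omega$. Summing over the values of $Z_K$ also gives $\mathbb E[1/\mu(\Omega)]\le1/\operatorname{vol}\Omega$.

The activations $\mathbf x$ remain independent of $W$. Applying Jensen's inequality to (23), first over $\mathbf x$ and then over $W$, gives

$$H(S^t\mid\mathbf x,Z_K)\ge\mathbb Eg_t-\log\frac{2(t+1)3^N}{(\operatorname{vol}\Omega)^2}=\mathbb Eg_t-O(\log L).\qquad∎$$

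## References

[1] S. K. Gonugondla, C. Sakr, H. Dbouk and N. R. Shanbhag, "Fundamental limits on energy-delay-accuracy of in-memory architectures in inference applications," arXiv:2012.13645, 2020.

[2] M. Kavishwar and N. R. Shanbhag, "Compute SNR-optimal analog-to-digital converters for analog in-memory computing," arXiv:2507.09776, 2025.

[3] M. Le Gallo *et al.*, "Precision of bit slicing with in-memory computing based on analog phase-change memory crossbars," *Neuromorph. Comput. Eng.*, vol. 2, 014009, 2022.

[4] M. Aktukmak and D. A. Roberts, "Closed-form optimal weight splitting for matrix-vector multiply on noisy in-memory accelerators," arXiv:2610.20359, 2026.

[5] R. M. Roth, "Analog error-correcting codes," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[6] C. Demirkiran, L. Nair, D. Bunandar and A. Joshi, "A blueprint for precise and fault-tolerant analog neural networks," *Nature Commun.*, vol. 15, 5098, 2024.

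[7] N. Shutty and M. Wootters, "Low-bandwidth recovery of linear functions of Reed-Solomon-encoded data," arXiv:2107.11847, 2021.

[8] V. Ramkumar, N. Raviv and I. Tamo, "Access-redundancy tradeoffs in quantized linear computations," arXiv:2305.06101, 2023.

[9] K. Balasubramanian, S. Bhandari and S. P. Kasiviswanathan, "Query-dependent reading for quantized inner-product estimation: A minimax separation," arXiv:2610.24890, 2026.

[10] D. V. Chudnovsky and G. V. Chudnovsky, "Algebraic complexities and algebraic curves over finite fields," *J. Complexity*, vol. 4, 1988.

[11] J. H. Cozzens and L. A. Finkelstein, "Computing the discrete Fourier transform using residue number systems in a ring of algebraic integers," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[12] A. Kostal-Vazquez, V. Dimitrov and B. Butler, "Algebraic integer quantization for machine learning applications," arXiv:2610.12494, 2026.

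[13] R. Vehkalahti and L. Luzzi, "Number field lattices achieve Gaussian and Rayleigh channel capacity within a constant gap," arXiv:1411.4591, 2014.

[14] S. Lyu, A. Campello and C. Ling, "Ring compute-and-forward over block-fading channels," arXiv:1805.02073, 2018.

[15] W. M. Schmidt, "On heights of algebraic subspaces and diophantine approximations," *Ann. of Math.*, vol. 85, 1967.

[16] J. R. Roche, R. W. Yeung and K. P. Hau, "Symmetrical multilevel diversity coding," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[17] H. Yamamoto, "Secret sharing system using $(k,L,n)$ threshold scheme," *Electron. Commun. Japan*, vol. 69, 1986.

[18] K. J. Falconer and J. D. Howroyd, "Packing dimensions of projections and dimension profiles," *Math. Proc. Cambridge Philos. Soc.*, vol. 121, 1997.

[19] J. Martinet, "Tours de corps de classes et estimations de discriminants," *Invent. Math.*, vol. 44, 1978.

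[20] J. W. S. Cassels, *An Introduction to the Geometry of Numbers*. Springer, 1959.
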